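# On the smallest asymptotic variance in sparse Gaussian regression, and the hardness of attaining it

Claude

*Autonomous unpublished manuscript*

**MSC 2020 subject classifications:** Primary 62J07; secondary 62E20, 68Q17.

**Keywords and phrases:** asymptotic efficiency, Cramér Rao lower bound, debiasing, NP-hardness, sparsity, vector balancing.

**Abstract.** We study the estimation of one coefficient in a Gaussian linear model with $n$ observations, $p$ variables, unknown noise level and at most $s=o(n/\log p)$ non-zero nuisance coefficients. The design covariance $\Sigma$ is known. It has unit diagonal and smallest eigenvalue bounded away from zero, and is otherwise arbitrary. We give a variational formula for the smallest asymptotic variance that an everywhere regular estimator can have at a given point. The formula is exact where the nuisance coefficients vanish. At a point with $s_0$ non-zero ones, it gives lower and upper bounds with $s-s_0$ and $s+s_0$ in place of $s$. Its value is at least the Cramér Rao bound for sparsity $s^{3/2}$, and the exponent $3/2$ is best possible. For some $\Sigma$, no regular estimator is efficient at all points. Finally, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, every polynomial-time estimator that is regular for all such $\Sigma$ gains nothing over the usual debiased Lasso on some designs where a gain by a prescribed, arbitrarily large constant factor is possible.

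## 1 Introduction

The data are $Y=X\beta^0+\epsilon$. The rows of $X\in\mathbb R^{n\times p}$ are independent copies of $\mathbf x=(\mathbf x_1,\dots,\mathbf x_p)\sim\mathcal N(0,\Sigma)$, and $\epsilon\sim\mathcal N(0,\sigma^2I)$ is independent of $X$. We want to estimate $\beta_1^0$ when $\beta^0$ belongs to
$$\mathcal B(s):=\{b\in\mathbb R^p:\ \text{at most } s \text{ of } b_2,\dots,b_p \text{ are non-zero}\}.$$
Write $\Theta:=\Sigma^{-1}$, let $\Theta_1$ be its first column, and let $\Lambda_{\min}^2$ be the smallest eigenvalue of $\Sigma$. All quantities may depend on $n$. The following condition is assumed in all asymptotic statements.

**Condition 1.1.** The matrix $\Sigma$ is known, has unit diagonal and satisfies $1/\Lambda_{\min}^2=\mathcal O(1)$. The noise level $\sigma$ is unknown and stays away from zero and infinity. Further, $p\to\infty$, $s\ge1$ and $s\log p=o(n)$.

There is no condition on the largest eigenvalue of $\Sigma$, so designs with strong common factors are allowed.

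The debiased Lasso with direction $\Theta_1$ has asymptotic variance $\sigma^2\Theta_{1,1}$. Van de Geer (2019) discovered that this can be improved when $\Theta_1$ is not sparse. She proved that her improved estimator reaches the Cramér Rao lower bound for certain special matrices $\Sigma$, and posed the problem of constructing regular estimators that reach it for all $\Sigma$. We study this problem for her class of covariance matrices and obtain four results.

1. **The efficiency bound.** We determine the smallest asymptotic variance of an everywhere regular estimator at points of $\mathcal B(0)$. At points of $\mathcal B(s_0)$ we determine it up to a change of $s$ by $\pm s_0$. It is a Cramér Rao bound taken over *random* sparse directions (Theorems 2.1 and 2.2).
2. **Its size.** For every $\Sigma$, this bound is at least the Cramér Rao bound for sparsity of order $s^{3/2}$. The statement fails for every larger order (Theorem 3.1 and Example 3.2).
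3. **Efficiency everywhere.** For some $\Sigma$, the Cramér Rao bound can be attained at any one given point, but no regular estimator attains it at all points (Corollary 3.2).
4. **Computation.** Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm is both everywhere regular and efficient at $\beta^0=0$ for all $\Sigma$ (Theorem 4.1). This happens under conditions where the rate $1/\sqrt n$ and asymptotic normality are easily obtained in polynomial time.

### 1.1 Regular estimators and the Cramér Rao lower bound

**Definition 1.1.** An estimator $T$ is *regular throughout* $\mathcal B(s)$ if there are positive numbers $V_T(\beta^0)$, possibly depending on $\sigma$, with the following property. For all sequences $\sigma$ as in Condition 1.1, all sequences $\beta^0\in\mathcal B(s)$, and all sequences $h$ with $\beta^0+h/\sqrt n\in\mathcal B(s)$ and $h^T\Sigma h=\mathcal O(1)$,
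$$\frac{\sqrt n\,(T-\beta_1^0-h_1/\sqrt n)}{\sigma\sqrt{V_T(\beta^0)}}\ \longrightarrow\ \mathcal N(0,1)\qquad\text{in distribution under }\beta^0+h/\sqrt n .$$
We call $V_T(\beta^0)$ the asymptotic variance.

This is the usual regularity, asked for at every point of the model. It has to be asked for at more than one point, since an estimator designed for a single $\beta^0$ need not give valid inference anywhere else.

The Cramér Rao bound for sparsity $k$ is
$$\mathrm{CR}(k):=\max\Big\{\frac1{h^T\Sigma h}:\ h\in\mathcal B(k),\ h_1=1\Big\}.$$
It increases from $\mathrm{CR}(0)=1$ to $\mathrm{CR}(p-1)=\Theta_{1,1}$. At $\beta^0\in\mathcal B(s_0)$, the lower bound of Janková and van de Geer (2018) and van de Geer (2019, Proposition 1.1) lies between $\mathrm{CR}(s-s_0)$ and $\mathrm{CR}(s+s_0)$.

### 1.2 Related work

Debiasing goes back to Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014). For known $\Sigma$, Javanmard and Montanari (2018) and Bellec and Zhang (2022) obtain the variance $\Theta_{1,1}$ at nearly linear sparsity. The latter paper also points out that regularity extends to the linear span of the directions considered. Van de Geer (2019) improves on $\Theta_{1,1}$ with directions whose bias is negligible on the whole model. We allow directions whose bias is large on part of the model, provided the data reveal when this is so. Armstrong, Kolesár and Kwon (2020) treat convex constraints on the nuisance coefficients, where random directions add no new means.

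Mixtures over sparse vectors are the standard tool for lower bounds on rates for linear functionals. See Cai and Low (2004), Collier, Comminges and Tsybakov (2017), Cai and Guo (2017) and Xie and Huang (2025, 2026). These papers have independent coordinates or a bounded spectrum, and the critical number of variables in them is about $s^2$. We are not aware of an earlier appearance of $s^{3/2}$ in this problem.

Mixture versions of the Cramér Rao inequality for exactly unbiased estimators are due to Barankin (1949) and Kiefer (1952). Jung et al. (2014) study them in the sparse linear model. Our duality step belongs to this tradition, see also Polyanskiy and Wu (2019). Duality only controls expectations, and a further argument is needed to arrive at an estimator that is asymptotically normal everywhere.

Hardness of sparse approximation and prediction was shown by Natarajan (1995), Zhang, Wainwright and Jordan (2014) and Foster, Karloff and Thaler (2015). We borrow from them the use of covering problems. Their designs need not have a smallest eigenvalue bounded away from zero. Xie and Huang (2026) give evidence of a computational barrier in the rate for general linear functionals when $\Sigma$ is unknown. Our barrier concerns the asymptotic variance for a single coefficient, with $\Sigma$ known.

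### 1.3 Notations and definitions

We write $\langle h,g\rangle:=h^T\Sigma g$ and $\|h\|^2:=\langle h,h\rangle$. The usual $\ell_q$-norms carry a subscript. The unit vectors are $\mathrm e_j$, so that $\|\mathrm e_j\|=1$, $h_1=\langle h,\Theta_1\rangle$ and $\|\Theta_1\|^2=\Theta_{1,1}$.

A *random direction* is a random vector $h$ taking finitely many values. Its mean is $\bar h$, and $h'$ is an independent copy. The standard normal distribution function is $\Phi$. Constants $c,C$ may change from line to line and may depend on the bound for $1/\Lambda_{\min}$.

### 1.4 Organization of the rest of the paper

Section 2 introduces the efficiency bound and an estimator attaining it. Section 3 compares it with the Cramér Rao bound and constructs examples. Section 4 treats computation and Section 5 concludes. The proofs are in Section 6, and Section 7 states the known results on which they rely.

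## 2 The efficiency bound

A regular estimator is asymptotically median unbiased at every point of the model. It is therefore also asymptotically median unbiased under any mixture of points with a common first coordinate. A mixture of points $\beta^0+h/\sqrt n$ can be close to $\beta^0$ in distribution even if each of its components is far away. To first order it then acts as a shift in the direction $\bar h$, which need not be sparse. The closeness is governed by the exponential moments of $\langle h,h'\rangle$.

**Definition 2.1.** For $0<t\le1$ and a random direction $h$, let
$$I_t(h):=t^{-2}\log\mathbb E\exp\big(t^2\langle h,h'\rangle\big),\qquad \mathcal V(s,t):=\sup\Big\{\frac1{I_t(h)}:\ h\in\mathcal B(s),\ \bar h_1=1\Big\}.$$
The *efficiency bound* is
$$\mathcal V^*(s):=\lim_{t\downarrow0}\ \lim_{n\to\infty}\mathcal V(s,t).$$

For non-random $h$ one has $I_t(h)=h^T\Sigma h$, the Fisher information.

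**Lemma 2.1.** *It holds that $1\le\mathrm{CR}(s)\le\mathcal V(s,t)\le\Theta_{1,1}$. The function $\mathcal V$ is non-decreasing in $s$ and non-increasing in $t$. Moreover, $\mathcal V(s,t/\sqrt N)\le\mathcal V(Ns,t)$ for all $N\in\mathbb N$.*

By Helly's selection theorem, the limits in Definition 2.1 exist along a subsequence. Whenever we write $\mathcal V^*$, such a subsequence is understood. The order of the limits matters. For fixed $n$ one has $\mathcal V(s,t)\to\Theta_{1,1}$ as $t\downarrow0$, because every vector is a mean of sparse vectors.

**Theorem 2.1.** *Let $T$ be regular throughout $\mathcal B(s)$, and let $\beta^0\in\mathcal B(s_0)$ with $s_0\le s$. Then for every fixed $t\in(0,1]$*
$$V_T(\beta^0)\ge\mathcal V(s-s_0,t)-o(1).$$
*If $s\log p=o(\sqrt n)$, this also holds when $\sigma$ is known, that is, when regularity is required for one value of $\sigma$ only.*

The converse rests on the next lemma. It provides a debiasing direction $\theta^\sharp$ with small variance. It also provides a statistic $G$ that is small at the origin and is unlikely to be much smaller than the squared bias caused by $\theta^\sharp$.

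**Lemma 2.2.** *For every $k\ge0$ and $t\in(0,1]$ there are $\theta^\sharp\in\mathbb R^p$ and a measurable $G:\mathbb R^p\to[0,\infty]$ such that, with $v:=\mathrm e_1-\Sigma\theta^\sharp$:*

*a) $\|\theta^\sharp\|^2\le\mathcal V(k,t)$ and $|v_1|\le3\sqrt{t\Theta_{1,1}}$;*

*b) $\mathbb EG(y)\le2t\Theta_{1,1}$ if $y\sim\mathcal N(0,I)$;*

*c) $(v^Th)^2\,\mathbb P(G(y)\le a)\le4a$ for all $a>0$, if $h\in\mathcal B(k)$ and $y\sim\mathcal N(\Sigma^{1/2}h,I)$.*

We now construct the estimator. Fix $\beta^*\in\mathcal B(s_*)$ and $s_0\ge0$ with $s_*+s_0\le s$. We aim at a small variance on
$$\mathcal B_0:=\beta^*+\mathcal B(s_0).$$
The choice $s_0=0$ aims at one given value of the nuisance coefficients. The choice $\beta^*=0$ aims at all of $\mathcal B(s_0)$. Take $\theta^\sharp,v,G$ from Lemma 2.2 with $k=s+s_*+s_0$.

Given a pilot estimator $\tilde\beta$ and $n'$ further observations $(X',Y')$, put
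$$r:=Y'-X'\tilde\beta,\qquad \hat b:=\tilde\beta+\Theta X'^Tr/n',\qquad\hat\sigma^2:=\|r\|_2^2/n'.\tag{2.1}$$
The pilot will always be least squares over $\mathcal B(s)$, based on $n_1$ observations. With tuning parameters $n_1,J\in\mathbb N$ and $\delta\in(0,1)$, proceed as follows.

1. Set aside $J$ blocks of $2n_1+1$ observations. In block $j$, use the first $n_1$ observations for the pilot and for the least squares estimator $\check\beta^j$ over $\mathcal B_0$. Use the next $n_1$ for $(\hat b^j,\hat\sigma_j)$ as in (2.1). Whiten the last design row to get $\xi^j\sim\mathcal N(0,I)$. Put
$$y^j:=\delta\sqrt{n_1}\,\Sigma^{1/2}(\hat b^j-\check\beta^j)/\hat\sigma_j+\sqrt{1-\delta^2}\,\xi^j,\qquad\psi_j:=1\{G(y^j)\le Jt\}.$$
2. Of the remaining observations, use $n_1$ for a pilot and the other $n_2$ for $(\hat b,\hat\sigma)$.
3. Define
$$\hat T:=\hat b_1-\frac1J\sum_{j=1}^J\psi_j\,v^T(\hat b-\check\beta^j).$$

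For $\chi\in[0,1]$ write $\theta(\chi):=(1-\chi)\Theta_1+\chi\theta^\sharp$. Let $\bar\psi$ be the average of the $\psi_j$.

**Theorem 2.2.** *Suppose $t(1+s_0\log p)\to0$. One can choose $n_1,J,\delta$, not depending on $(\beta^0,\sigma)$, such that uniformly in $\beta^0\in\mathcal B(s)$*
$$\hat T-\beta_1^0=\theta(\chi)^TX^T\epsilon/n+o_{\mathbb P}(1/\sqrt n),\qquad\chi:=\mathbb E_{\beta^0,\sigma}\psi_1 .$$
*The estimator $\hat T$ is regular throughout $\mathcal B(s)$, with $V_{\hat T}(\beta^0)=\|\theta(\chi)\|^2\le\Theta_{1,1}$. Uniformly in $\beta^0\in\mathcal B_0$,*
$$V_{\hat T}(\beta^0)\le\mathcal V(s+s_*+s_0,t)+o(1).$$
*For fixed $\alpha$, the coverage of $\hat T\pm\Phi^{-1}(1-\alpha/2)\,\hat\sigma\|\theta(\bar\psi)\|/\sqrt n$ tends to $1-\alpha$ uniformly on $\mathcal B(s)$.*

**Remark 2.1.** The estimator resembles a pretest estimator, and those are typically not regular. Here the tests use a vanishing fraction of the sample, so they do not react to local shifts. Their average is asymptotically non-random, which preserves normality also where the tests are undecided.

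**Corollary 2.1.** *At any $\beta^0\in\mathcal B(0)$, the smallest limiting variance among estimators regular throughout $\mathcal B(s)$ is exactly $\mathcal V^*(s)$. At any given $\beta^0\in\mathcal B(s_0)$, $s_0\le s$, it lies between $\mathcal V^*(s-s_0)$ and $\mathcal V^*(s+s_0)$.*

The last gap closes for most values of $s$. Take a subsequence along which $W(a):=\mathcal V^*(\lfloor n^a\rfloor)$ exists for all rational $a\in(0,1)$. The function $W$ is monotone. Hence its left and right limits agree at all but countably many real $a$, and we denote their common value by $W_a$.

**Corollary 2.2.** *Let $s=\lfloor n^a\rfloor$ for such an $a\in(0,1)$, and let $(1+s_0)\log p=n^{o(1)}$. Every estimator regular throughout $\mathcal B(s)$ has asymptotic variance at least $W_a-o(1)$ at every point of $\mathcal B(s/2)$. For any $\beta^*\in\mathcal B(s/4)$, one such estimator has asymptotic variance $W_a+o(1)$ on all of $\beta^*+\mathcal B(s_0)$.*

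## 3 Comparison with the Cramér Rao lower bound

### 3.1 Inequalities valid for all $\Sigma$

**Theorem 3.1.** *For all $p\ge2$, $k\ge s\ge1$ and $t\in(0,1]$,*
$$\frac1{\mathrm{CR}(k)}-C\,\frac{s^2\log p}{t^2k}\ \le\ \frac1{\mathcal V(s,t)}\ \le\ \frac1{\mathrm{CR}(k)}+C\,\frac{t^2k^2}{s^3}.$$

The left inequality corresponds to the bias condition in van de Geer (2019). The right inequality is the main point. Its proof replaces a $k$-sparse direction by a random $s$-sparse one. We select the coordinates by vector balancing, which controls the fluctuations along large eigenvectors of $\Sigma$.

**Corollary 3.1.** *If $T$ is regular throughout $\mathcal B(s)$ and $k=\mathcal O(s^{3/2})$, then $V_T(\beta^0)\ge\mathrm{CR}(k)-o(1)$ at every $\beta^0\in\mathcal B(s/2)$. In particular, if $\Theta_1$ has $\mathcal O(s^{3/2})$ non-zero entries, then $\Theta_{1,1}$ cannot be improved at such points.*

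In the examples we fix an integer $\Gamma\ge2$ and put $\rho^2:=1-1/\Gamma$.

**Example 3.1.** Let $\xi,\mathbf x_2,\dots,\mathbf x_p$ be independent standard normal, with $p>s^2$, and let
$$\mathbf x_1:=\frac\rho s\sum_{j=2}^{s^2+1}\mathbf x_j+\sqrt{1-\rho^2}\,\xi .$$
Then $\mathrm{CR}(k)=1/(1-\rho^2k/s^2)$ for $k\le s^2$, and $\Theta_{1,1}=\Gamma$. Split the $s^2$ variables in the sum into $s$ groups of size $s$. Let $h_1=1$, and put $-\rho$ at one uniformly chosen position in each group, independently. Then $\langle h,h'\rangle=1-2\rho^2+\rho^2B$ with $B$ binomial$(s,1/s)$, so $I_t(h)\le1-\rho^2+t^2$. Hence $\mathcal V^*(s)=\Gamma$, although $\mathrm{CR}(k)\to1$ for all $k=o(s^2)$. This is the familiar threshold $s^2$ for independent variables.

### 3.2 Covering designs

Let $\mathcal E$ be a family of non-empty subsets of $\{1,\dots,m\}$, and let $K,q\in\mathbb N$. Let $f_1,\dots,f_m$ and all variables $\xi$ below be independent standard normal. The *covering design* consists of the variables
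$$\begin{aligned}
\mathbf x_1&:=\rho K^{-1/2}\textstyle\sum_{j=2}^{K+1}\xi_j+\sqrt{1-\rho^2}\,\xi_1,\\
\mathbf x_j&:=\big(\xi_j+m^{-1/2}\textstyle\sum_{i=1}^mf_i\big)/\sqrt2,&&j=2,\dots,K+1,\\
\mathbf x_{E,l}&:=\big(\xi_{E,l}+|E|^{-1/2}\textstyle\sum_{i\in E}f_i\big)/\sqrt2,&&E\in\mathcal E,\ l=1,\dots,q.
\end{aligned}$$
To imitate $\mathbf x_1$ one has to use the variables $\mathbf x_j$. These bring in all the factors $f_i$, which must then be cancelled by variables $\mathbf x_{E,l}$ whose sets cover $\{1,\dots,m\}$. An *exact cover* is a subfamily of $\mathcal E$ that partitions $\{1,\dots,m\}$.

**Lemma 3.1.** *A covering design has unit diagonal, $\Lambda_{\min}^2\ge1/(9\Gamma)$ and $\Theta_{1,1}\le\Gamma$. Moreover:*

*a) If there is an exact cover, then $1/\Theta_{1,1}\le1/\Gamma+K/q$.*

*b) If there is an exact cover by at most $s-K$ sets, each of size at most $m/K$, then $1/\mathcal V(s,t)\le1/\Gamma+2K/q$.*

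*c) If every choice of at most $s$ sets leaves at least $u\ge1$ elements uncovered, then*
$$\mathcal V(s,t)^{-1/2}\ge1-\Big(\frac{3m^{3/2}}{uKt^2}\Big)^{1/2}.$$

**Example 3.2 (the exponent $3/2$ is sharp).** Let $k/s^{3/2}\to\infty$ and $s\log k=o(n)$. Let $\mathcal E$ consist of the $m=4s$ singletons. Take $q=\lfloor k/(5s)\rfloor$ and any $K$ with $K/\sqrt s\to\infty$ and $K/q\to0$. Then $p-1\le k$, so part a) gives $\mathrm{CR}(k)=\Theta_{1,1}\to\Gamma$. Part c), applied to sparsity $2s$ with $u=2s$, gives $\mathcal V^*(2s)=1$.

By Corollary 2.1, each given $\beta^0\in\mathcal B(s)$ therefore admits an estimator that is regular throughout $\mathcal B(s)$ and has limiting variance $1$ at $\beta^0$. So Corollary 3.1 fails for this $k$.

In the range $s^{3/2}\ll p\le s^2$, correlation among the nuisance variables thus makes a gain possible. An $s$-sparse vector that causes bias leaves a trace in the $m$ factors, and this trace can be detected.

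### 3.3 Efficiency at all points

The estimator of Theorem 2.2 is tuned to the set $\mathcal B_0$. Some such restriction is unavoidable. To see this we adapt the Fourier matching of normal mixtures used by Cai and Jin (2010).

**Proposition 3.1.** *Let $s\to\infty$, $k\log s=o(s^2)$ and $\sigma=1$. If $T$ is regular throughout $\mathcal B(s)$, then $\sup_{\beta^0\in\mathcal B(s/2)}V_T(\beta^0)\ge\mathrm{CR}(k)-o(1)$.*

**Corollary 3.2.** *Take the design of Example 3.2 with $s\to\infty$ and $k=\lfloor s^{7/4}\rfloor$. The efficiency bound and the Cramér Rao bound then have limit $1$ at every point, and can be attained at any given point. Yet every estimator regular throughout $\mathcal B(s)$ has asymptotic variance at least $\Gamma-o(1)$ at some point of $\mathcal B(s/2)$.*

## 4 The computational problem

By a *polynomial-time estimator* we mean a single randomized algorithm that is given $s$ and access to the binary digits of $\Sigma$, $X$ and $Y$, and that stops in time polynomial in $n$ and $p$.

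**Theorem 4.1.** *Suppose $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix integers $\Gamma\ge2$ and $M\ge1$. Let $T$ be a polynomial-time estimator. Assume that, for $\sigma=1$, it is regular throughout $\mathcal B(s)$ along every sequence $(n,p,s,\Sigma)$ that satisfies Condition 1.1, $\Lambda_{\min}^2\ge1/(9\Gamma)$ and $s\log p=o(\sqrt n)$. Then there is such a sequence along which*
$$\Theta_{1,1}\to\Gamma,\qquad\liminf V_T(0)\ge\Gamma,\qquad\mathcal V^*(Ms)=1 .$$

Along this sequence, $T$ does no better at $\beta^0=0$ than the usual debiased Lasso. The estimator of Theorem 2.2 reaches the Cramér Rao bound there, and its variance is smaller by the factor $\Gamma$. It does so even if it is required to be regular on the larger model $\mathcal B(Ms)$. The hardness therefore does not come from the exact value of $s$.

**Remark 4.1.** The theorem concerns one algorithm that has to serve all $\Sigma$. It does not exclude fast efficient estimators for a particular family of designs.

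## 5 Conclusion

For known $\Sigma$, the smallest variance of an everywhere regular estimator is governed by random sparse directions. The Cramér Rao bound for sparsity $s$ can be reached at a point of $\mathcal B(s/2)$ only if it agrees asymptotically with the bound for sparsity $s^{3/2}$. Between the sparsities $s^{3/2}$ and $s^2\log p$, the answer depends on finer properties of $\Sigma$, and these can encode NP-hard problems.

The lower bounds and Theorem 4.1 remain valid when $\Sigma$ is not supplied to the estimator. We have not shown that $\mathcal V^*$ is attainable in that case. Theorem 2.2 uses that $\mathcal B(s)$ is a cone, and it does not cover $\ell_r$-balls.

## 6 Proofs

We start with some facts on random directions. Let $L_h(y):=\exp(y^T\Sigma^{1/2}h-\|h\|^2/2)$. In $L^2(\mathcal N(0,I))$ the inner product of $L_h$ and $L_g$ is $e^{\langle h,g\rangle}$.

For a random direction, $\mathbb E\langle h,h'\rangle^j$ is the squared norm of the tensor $\mathbb E(\Sigma^{1/2}h)^{\otimes j}$. It is thus non-negative, and it equals $\|\bar h\|^2$ for $j=1$. Jensen's inequality and the exponential series give
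$$I_t(h)\ge\|\bar h\|^2,\qquad\log\mathbb Ee^{a\langle h,h'\rangle}\le a\|\bar h\|^2+a^2\,\mathbb Ee^{\langle h,h'\rangle}\quad(0\le a\le1).\tag{6.1}$$

Since $I_t(\mathrm e_1)=1$, only directions with $I_t(h)\le1$ matter in Definition 2.1. For these, and for all $w\in\mathbb R^p$,
$$\mathbb Ee^{t^2|\langle h,h'\rangle|}\le2e,\qquad t^4\,\mathbb E\langle h,h'\rangle^2\le2e,\qquad\mathbb Ee^{t\langle h,w\rangle}\le e^{(1+\|w\|^2)/2}.\tag{6.2}$$
The first two bounds follow from the non-negativity of the moments. The third is the Cauchy-Schwarz inequality for $\mathbb EL_{th}$ and $L_w$.

### 6.1 Proofs for Section 2

**Proof of Lemma 2.1.** Non-random directions give $\mathcal V\ge\mathrm{CR}(s)$. By (6.1) and $1=\bar h_1^2\le\Theta_{1,1}\|\bar h\|^2$ we get $\mathcal V\le\Theta_{1,1}$. Monotonicity in $s$ is clear, and $I_t(h)$ is non-decreasing in $t$ by Jensen's inequality.

Let $g\in\mathcal B(Ns)$ be the average of $N$ independent copies $h^i$ of $h$. Then $\langle g,g'\rangle$ is the average over the cyclic shifts $l$ of $N^{-1}\sum_i\langle h^i,h'^{\,i+l}\rangle$. Each of these sums has independent terms. By convexity,
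$$\mathbb Ee^{t^2\langle g,g'\rangle}\le\big(\mathbb Ee^{t^2\langle h,h'\rangle/N}\big)^N,$$
which says that $I_t(g)\le I_{t/\sqrt N}(h)$. $\square$

**Proof of Theorem 2.1.** In this proof constants may depend on $t$. Choose a random direction $h\in\mathcal B(s-s_0)$ with $\bar h_1=1$ and $I_t(h)\le\min\{1,\,1/\mathcal V(s-s_0,t)+1/n\}$. By (6.1) it suffices to prove $1/V_T(\beta^0)\le\|\bar h\|^2+o(1)$.

*Step 1: truncation.* By (6.2), $\mathbb P(\langle h,w\rangle>x)\le\sqrt e\,e^{-t^2x^2/2}$ when $\|w\|=1$. The set $\mathcal B(s)$ is a union of at most $p^s$ subspaces of dimension at most $s+1$. Taking a $1/2$-net of the unit sphere in each gives
$$\mathbb P(\|h\|>x)\le\sqrt e\,5^{s+1}p^s\,e^{-t^2x^2/8}.$$
Let $\tilde h:=h\,1\{\|h\|^2\le C_1s\log p\}$, with $C_1$ so large that $\mathbb E\|h-\tilde h\|\to0$. Put $g:=\tilde h+(1-\tilde h_1)\mathrm e_1$. Then $g\in\mathcal B(s-s_0)$ and
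$$g_1=1,\qquad\|g\|^2\le Cs\log p,\qquad\|\bar g-\bar h\|\to0,\qquad\mathbb Ee^{c|\langle g,g'\rangle|}\le C.\tag{6.3}$$
For the last bound, note that $|\langle g,g'\rangle|\le|\langle h,h'\rangle|+\zeta\zeta'$, where $\zeta:=1+|\langle h,\Theta_1\rangle|+|\langle h,\mathrm e_1\rangle|$ is sub-Gaussian by (6.2).

*Step 2: the mixture.* Let $P$ be the law of the data under $(\beta^0,\sigma)$, and fix a small $a>0$. Let $Q_g$ be the law with coefficients $\beta^0+a\sigma g/\sqrt n\in\mathcal B(s)$ and noise variance $\sigma^2(1-a^2\|g\|^2/n)$. This variance is $\sigma^2(1-o(1))$ by (6.3).

The vector $(\mathbf x\Sigma^{-1/2},(\mathbf y-\mathbf x\beta^0)/\sigma)$, with $\mathbf y$ the response, has identity covariance under $P$. Under $Q_g$ its covariance is $I+\Delta_g$, where $\Delta_g$ has zero diagonal blocks and off-diagonal block $a\Sigma^{1/2}g/\sqrt n$. A Gaussian integral, as in Cai and Guo (2017), gives
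$$\int\frac{dQ_g}{dP}\frac{dQ_{g'}}{dP}\,dP=\det(I-\Delta_g\Delta_{g'})^{-n/2}=\big(1-a^2\langle g,g'\rangle/n\big)^{-n}.$$
Let $Q:=\mathbb EQ_g$ and $S:=\bar g^TX^T(Y-X\beta^0)/(\sigma\sqrt n)$. Then $\int S\,dP=0$, $\int S^2dP=\|\bar g\|^2$ and $\int S\,dQ=a\|\bar g\|^2$. Therefore
$$\int\Big(\frac{dQ}{dP}-1-aS\Big)^2dP=\mathbb E\Big[\big(1-a^2\langle g,g'\rangle/n\big)^{-n}-1-a^2\langle g,g'\rangle\Big]\le Ca^4 .$$
Here we used (6.3) and that the second derivative of $(1-x/n)^{-n}$ is at most $8e^{2|x|}$ for $|x|\le n/2$.

Under $P$, the variable $S$ is normal given $X$, so $\int|S|\,dP\le\sqrt{2/\pi}\,\|\bar g\|$. The total variation distance thus satisfies
$$\mathrm{TV}(P,Q)\le a\|\bar g\|/\sqrt{2\pi}+Ca^2 .$$

*Step 3: comparison.* Let $A:=\{\sqrt n(T-\beta_1^0)\le a\sigma\}$. Every $Q_g$ has first coefficient $\beta_1^0+a\sigma/\sqrt n$. Regularity along all sequences gives $\max_g|Q_g(A)-1/2|\to0$. Also $P(A)=\Phi(aV_T(\beta^0)^{-1/2})+o(1)$.

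Pass to a subsequence on which $V_T(\beta^0)^{-1/2}\to w\in[0,\infty]$ and $\|\bar h\|\to b$. Then $\Phi(aw)-1/2\le ab/\sqrt{2\pi}+Ca^2$ for all small $a$. Letting $a\downarrow0$ gives $w\le b$, as required.

Finally, resetting the noise variance of $Q_g$ to $\sigma^2$ changes it by $\mathcal O(s\log p/\sqrt n)$ in total variation. This proves the last statement. $\square$

**Proof of Lemma 2.2.** Put $R^2:=\mathcal V(k,t)\ge1$. We first show that every random direction in $\mathcal B(k)$ satisfies
$$\bar h_1\le R\,\big(\|\bar h\|^2+t\,\mathbb Ee^{\langle h,h'\rangle}\big)^{1/2}.\tag{6.4}$$
This is clear if $\bar h_1\le\sqrt t$. Otherwise put $a:=t^2/\bar h_1^2\le t$ and apply Definition 2.1 to $h/\bar h_1$. With (6.1) this gives
$$t^2/R^2\le\log\mathbb Ee^{a\langle h,h'\rangle}\le a\big(\|\bar h\|^2+t\,\mathbb Ee^{\langle h,h'\rangle}\big),$$
which is (6.4).

Let $\mathbb H$ be the direct sum of $(\mathbb R^p,\langle\cdot,\cdot\rangle)$ and $L^2(\mathcal N(0,I))$, and let $\Psi(h):=(h,\sqrt t\,L_h)$. Then (6.4) reads $\bar h_1\le R\,\|\mathbb E\Psi(h)\|_{\mathbb H}$. For a finite set $F\subset\mathcal B(k)$, the minimax theorem gives
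$$\max_{\|w\|_{\mathbb H}\le R}\ \min_{h\in F}\big(\langle w,\Psi(h)\rangle_{\mathbb H}-h_1\big)=\min\big(R\,\|\mathbb E\Psi(h)\|_{\mathbb H}-\bar h_1\big)\ge0,$$
where the second minimum is over random directions with values in $F$.

The ball of radius $R$ is weakly compact. So it contains a single $w=(\theta^\sharp,\phi_0)$ that works for all $h\in\mathcal B(k)$. With $\xi\sim\mathcal N(0,I)$, this means
$$v^Th=h_1-\langle\theta^\sharp,h\rangle\le\sqrt t\ \mathbb E\phi_0(\Sigma^{1/2}h+\xi).$$
Put $\phi(y):=t\max\{\phi_0(y)^2,\phi_0(-y)^2\}$. Applying the last display to $h$ and to $-h$ gives
$$|v^Th|\le\mathbb E\sqrt{\phi(\Sigma^{1/2}h+\xi)}\quad(h\in\mathcal B(k)),\qquad\mathbb E\phi(\xi)\le2tR^2.\tag{6.5}$$
The choice $h=\mathrm e_1$ and the Cauchy-Schwarz inequality yield $|v_1|\le\sqrt{2et}\,R$. This proves a).

Define $G(y):=\mathbb E\phi(y/2+\sqrt3\,\xi/2)$. Then b) follows from (6.5). For c), apply Lemma 7.1 to the function $\phi(\Sigma^{1/2}h/2+\cdot\,)$, and then (6.5) to $h/2$. For $y\sim\mathcal N(\Sigma^{1/2}h,I)$ and $v^Th\ne0$ we get
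$$\mathbb E\frac1{G(y)}\le\Big(\mathbb E\sqrt{\phi(\Sigma^{1/2}h/2+\xi)}\Big)^{-2}\le\frac4{(v^Th)^2}.$$
Markov's inequality completes the proof. $\square$

**Proof of Theorem 2.2.** All statements below are uniform in $\beta^0\in\mathcal B(s)$ and $\sigma$. Since $t(1+s_0\log p)\to0$ and $s\log p=o(n)$, we can choose $n_1$ and $\delta$ with
$$n_1=o(n),\qquad s\log p=o(n_1),\qquad\delta^2(1+s_0\log p)\to0,\qquad\frac{tn}{n_1\delta^2}\to0 .$$

*Step 1: a block is nearly a Gaussian shift experiment.* Put $d:=\Sigma^{1/2}(\beta^0-\tilde\beta)$ and $\tau^2:=\sigma^2+\|d\|_2^2$. By Lemma 7.3, $\|d\|_2=o_{\mathbb P}(1)$. Given the pilot, the residuals in (2.1) are independent $\mathcal N(0,\tau^2)$. Hence $\hat\sigma_j^2/\tau^2=1+\mathcal O_{\mathbb P}(n_1^{-1/2})$.

Now condition on the first $n_1$ observations of the block and on $r$. The whitened design rows are then independent $\mathcal N(r_id/\tau^2,\,I-dd^T/\tau^2)$. So $\sqrt{n_1}\,\Sigma^{1/2}(\hat b^j-\beta^0)/\hat\sigma_j$ is conditionally normal with
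$$\text{mean}\ \ \frac{\sqrt{n_1}}{\hat\sigma_j}\Big(\frac{\hat\sigma_j^2}{\tau^2}-1\Big)d\qquad\text{and covariance}\ \ I-dd^T/\tau^2 .$$
This law differs from $\mathcal N(0,I)$ only along $d$, and by $o_{\mathbb P}(1)$ in total variation. Thus the conditional law of $y^j$ is within $o_{\mathbb P}(1)$ of $\mathcal N(\Sigma^{1/2}h^j,I)$, where
$$h^j:=\delta\sqrt{n_1}\,(\beta^0-\check\beta^j)/\hat\sigma_j\ \in\ \mathcal B(s+s_*+s_0)$$
is fixed by the conditioning.

Let $\eta_n\to0$ be a uniform bound for the expectation of this distance plus $\mathbb P(\hat\sigma_j>2\sigma)$. Choose $J\to\infty$ so slowly that
$$J\eta_n\to0,\qquad Jn_1=o(n),\qquad J^3tn/(n_1\delta^2)\to0 .$$

*Step 2: the tests.* By Lemma 2.2 c), the probability that $\psi_j=1$ and that either $(v^Th^j)^2>J^3t$ or $\hat\sigma_j>2\sigma$ is at most $4/J^2+\eta_n$. By a union bound, with probability tending to one,
$$\max_j\ \psi_j\,n\,\big(v^T(\beta^0-\check\beta^j)\big)^2\le4\sigma^2J^3tn/(n_1\delta^2)\to0.\tag{6.6}$$
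The blocks are i.i.d., so $\bar\psi=\chi+o_{\mathbb P}(1)$.

If $\beta^0\in\mathcal B_0$, Lemma 7.3 gives $\|h^j\|^2=\mathcal O_{\mathbb P}(\delta^2(1+s_0\log p))=o_{\mathbb P}(1)$. Lemma 2.2 b) then gives $1-\chi\le2\Theta_{1,1}/J+o(1)\to0$.

*Step 3: the expansion.* Since $\mathrm e_1-\bar\psi v=\Sigma\theta(\bar\psi)$,
$$\hat T-\beta_1^0=\langle\theta(\bar\psi),\hat b-\beta^0\rangle-\frac1J\sum_j\psi_j\,v^T(\beta^0-\check\beta^j).$$
The second term is $o_{\mathbb P}(1/\sqrt n)$ by (6.6). For $\theta\in\{\Theta_1,\theta^\sharp\}$,
$$\langle\theta,\hat b-\beta^0\rangle=\theta^TX'^T\epsilon'/n_2+\theta^T(X'^TX'/n_2-\Sigma)(\beta^0-\tilde\beta).$$
Given the pilot, the last term has mean zero and variance at most $2\|\theta\|^2\|\tilde\beta-\beta^0\|^2/n_2=o_{\mathbb P}(1/n)$. As $n_2/n\to1$ and $\bar\psi-\chi=o_{\mathbb P}(1)$, the stated expansion follows.

By convexity $\|\theta(\chi)\|^2\le\Theta_{1,1}$. Also $\|\theta(\chi)\|\ge\langle\theta(\chi),\mathrm e_1\rangle=1-\chi v_1\to1$. The leading term is normal given $X$, and $\|X\theta(\chi)\|_2^2/n=\|\theta(\chi)\|^2+o_{\mathbb P}(1)$. This gives asymptotic normality along every sequence and the coverage statement. The variance bound on $\mathcal B_0$ follows from $\chi\to1$ and Lemma 2.2 a).

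A shift $h/\sqrt n$ with $\|h\|=\mathcal O(1)$ changes the law of one block by $\mathcal O(n_1/n)$ in Kullback-Leibler divergence. It therefore changes $\chi$ by $o(1)$, and regularity follows. $\square$

**Proof of Corollaries 2.1 and 2.2.** The lower bounds follow from Theorem 2.1 and monotonicity.

For the upper bound in Corollary 2.1, apply Theorem 2.2 to the line $\mathcal B_0=\beta^0+\mathcal B(0)$. Let $t\to0$ so slowly that $\mathcal V(s+s_0,t)\to\mathcal V^*(s+s_0)$. For $\beta^0\in\mathcal B(0)$ this line is $\mathcal B(0)$ itself.

For Corollary 2.2, take $t=N^{-1/2}$ with $N=n^{o(1)}$ and $t(1+s_0\log p)\to0$. By Lemma 2.1, eventually
$$\mathcal V(2s,t)\le\mathcal V(2Ns,1)\le\mathcal V(\lfloor n^{a'}\rfloor,1)\le W(a')+o(1)$$
for every rational $a'\in(a,1)$. Let $a'\downarrow a$. $\square$

### 6.2 Proofs for Section 3

**Proof of Theorem 3.1.** *Left inequality.* Let $h\in\mathcal B(s)$ have $\bar h_1=1$ and $I_t(h)\le1$. Applying (6.2) to multiples of the columns of $\Theta$ gives $\mathbb E\|h\|_\infty\le C\sqrt{\log p}/t$. Hence
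$$R:=\|\bar h-\mathrm e_1\|_1\le Cs\sqrt{\log p}/t .$$
We use Maurey's argument. Write $\bar h-\mathrm e_1=R\,\mathbb Ez$, with $z$ a random vector among the $\pm\mathrm e_j$, $j\ge2$. For independent copies $z_i$, the vector $g:=\mathrm e_1+(R/k)\sum_{i\le k}z_i$ lies in $\mathcal B(k)$. Therefore
$$1/\mathrm{CR}(k)\le\mathbb E\|g\|^2\le\|\bar h\|^2+R^2/k\le I_t(h)+R^2/k .$$

*Right inequality.* Let $g^\star$ attain $\mathrm{CR}(k)$, and now let $R:=\|g^\star-\mathrm e_1\|_1\le\sqrt k/\Lambda_{\min}$. We may assume $R>0$. Put $N_i:=2^is$. For $L$ large, $g^\star$ is approximated arbitrarily well by a vector
$$g=\mathrm e_1+\frac R{N_L}\sum_{l=1}^{N_L}z_l,\qquad z_l\in\{\pm\mathrm e_j:\ j\ge2\},$$
and we may assume $\|g\|^2\le2$.

We halve the list $(z_l)$ repeatedly, as in kernel thinning (Dwivedi and Mackey, 2024). Given a list of length $N_i$, group it into pairs. The difference within a pair has norm at most $2$. Apply Lemma 7.2 to these differences, keep from each pair the member indicated by the sign, and double its weight.

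Call the resulting change in the vector $U_i$. Given the past, $U_i$ has mean zero and lies in a subspace of dimension at most $N_i$. It also satisfies $\mathbb Ee^{\langle U_i,w\rangle}\le e^{\kappa_i^2\|w\|^2/2}$ for all $w$, with $\kappa_i:=2c_0R/N_i$. Integrating this over a Gaussian $w$ in the subspace gives
$$\mathbb E\exp\Big(\frac{\|U_i\|^2}{4\kappa_i^2N_i}\Big)\le\Big(1-\frac1{2N_i}\Big)^{-N_i/2}\le2 .$$

After $L$ steps we have $h=g+U\in\mathcal B(s)$, where $h_1=1$ and $U=\sum_{i=1}^LU_i$. Successive conditioning, and the triangle inequality for the Orlicz norm, give
$$\mathbb Ee^{\langle U,w\rangle}\le e^{\kappa^2\|w\|^2/2},\qquad\mathbb Ee^{\|U\|^2/\omega^2}\le2,$$
where
$$\kappa^2:=\sum_i\kappa_i^2\le CR^2/s^2,\qquad\omega:=\sum_i2\kappa_i\sqrt{N_i}\le CR/\sqrt s .$$

Put $a:=t^2$ and suppose first that $2a^2\kappa^2\omega^2\le1$. Condition on $h'$, use $\|h'\|^2/2\le2+\|U'\|^2$, and apply the Cauchy-Schwarz and Jensen inequalities:
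$$\begin{aligned}
\mathbb Ee^{a\langle h,h'\rangle}&\le\mathbb E\exp\big(a\langle g,h'\rangle+a^2\kappa^2\|h'\|^2/2\big)\\
&\le e^{a\|g\|^2+2a^2\kappa^2}\big(\mathbb Ee^{2a\langle g,U'\rangle}\big)^{1/2}\big(\mathbb Ee^{2a^2\kappa^2\|U'\|^2}\big)^{1/2}\\
&\le\exp\big(a\|g\|^2+a^2\kappa^2(4+\omega^2)\big).
\end{aligned}$$
Since $k\ge s$, we have $\kappa^2(4+\omega^2)\le Ck^2/s^3$, with $C$ not depending on $L$. Hence $I_t(h)\le\|g\|^2+Ct^2k^2/s^3$.

If instead $2a^2\kappa^2\omega^2>1$, then $Ct^2k^2/s^3\ge1\ge1/\mathcal V(s,t)$ for a suitable $C$. In both cases $1/\mathcal V(s,t)\le\|g\|^2+Ct^2k^2/s^3$. Now let $g\to g^\star$. $\square$

Corollary 3.1 follows from Theorems 2.1 and 3.1 by letting first $n\to\infty$ and then $t\downarrow0$.

**Proof of Lemma 3.1.** The inner product $\langle h,g\rangle$ equals the Euclidean inner product of the coefficient vectors of $\mathbf xh$ and $\mathbf xg$ in the basis formed by the $\xi$'s and $f$'s.

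The coefficient of $\xi_1$ shows that $h_1^2\le\Gamma\|h\|^2$, so $\Theta_{1,1}\le\Gamma$. The coefficients of the other $\xi$'s show that $\|h-h_1\mathrm e_1\|_2\le\sqrt2(\|h\|+|h_1|)$. Together these give $\|h\|_2^2\le9\Gamma\|h\|^2$.

a), b) Put $h_1:=1$ and $h_j:=-\rho\sqrt{2/K}$ for $j=2,\dots,K+1$. For each $E$ in the exact cover, let $w_E:=\rho^2K|E|/m$. Draw $l_E$ uniformly from $\{1,\dots,q\}$, independently, and put $h_{E,l_E}:=\sqrt{2w_E}$. All other entries are zero. Then $\xi_2,\dots,\xi_{K+1}$ and all factors cancel, and
$$\mathbf xh=\Gamma^{-1/2}\xi_1+\sum_E\sqrt{w_E}\,\xi_{E,l_E},\qquad\langle h,h'\rangle=1/\Gamma+\sum_Ew_E\,1\{l_E=l_E'\}.$$
Since $\sum_Ew_E\le K$, we get $\|\bar h\|^2\le1/\Gamma+K/q$, which proves a). In case b) we have $h\in\mathcal B(s)$ and $w_E\le1$. So
$$I_t(h)\le1/\Gamma+t^{-2}\sum_E(e^{t^2w_E}-1)/q\le1/\Gamma+2K/q .$$

c) Let $h\in\mathcal B(s)$ be a random direction with $\bar h_1=1$ and $I_t(h)\le1$. Put $H:=\sum_{j=2}^{K+1}h_j$, and let $F\in\mathbb R^m$ hold the coefficients of the factors in $\mathbf xh$. At least $u$ entries of $F$ equal $H/\sqrt{2m}$.

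The Frobenius norm of $\mathbb EFF^T$ is at most $(\mathbb E\langle h,h'\rangle^2)^{1/2}$. By (6.2),
$$\frac u{2m}\,\mathbb EH^2\le\operatorname{trace}\mathbb EFF^T\le\sqrt m\,\big(\mathbb E\langle h,h'\rangle^2\big)^{1/2}\le3\sqrt m/t^2 .$$
The claim now follows from $I_t(h)^{1/2}\ge\|\bar h\|\ge\langle\bar h,\mathrm e_1\rangle=1+\rho\,\mathbb EH/\sqrt{2K}$. $\square$

**Proof of Proposition 3.1.** Let $g$ attain $\mathrm{CR}(k)$, put $R:=\|g-\mathrm e_1\|_1=\mathcal O(\sqrt k)$ and let $\Omega:=4\sqrt{\log s}$. Consider the signed measure from the interpolation proof of Bernstein's inequality,
$$\nu:=\frac{4\Omega}{\pi^2}\sum_{l\in\mathbb Z}\frac{(-1)^l}{(2l+1)^2}\,\delta_{(2l+1)\pi/(2\Omega)} .$$
Its positive and negative parts $\nu^\pm$ each have mass $\Omega/2$. Its Fourier transform at $x$ is $\mathrm i$ times a triangular wave with slopes $\pm1$, and equals $\mathrm ix$ for $|x|\le\Omega$.

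Let $\varphi$ be the $\mathcal N(0,1/2)$ density and $D:=\nu*\varphi+\varphi'$. The Fourier transform of $D$ and its derivative are bounded by $C(1+x^2)e^{-x^2/4}1\{|x|>\Omega\}$. The Cauchy-Schwarz inequality and Plancherel's identity give $\int|D|\le Ce^{-\Omega^2/8}=C/s^2$.

Let $\Pi_u^\pm$ be the compound Poisson law with Lévy measure $u\nu^\pm$. The derivative in $w\in[0,u]$ of $\Pi_w^+*\Pi_{u-w}^-*\delta_{u-w}*\varphi$ is a probability measure convolved with $D$. Hence
$$\mathrm{TV}\big(\Pi_u^+*\varphi,\ \Pi_u^-*\delta_u*\varphi\big)\le Cu/s^2.\tag{6.7}$$

Define random vectors $\mu^\pm$ with $\mu_1^\pm=0$ and independent coordinates $\mu_j^\pm$, $j\ge2$, each equal to $\mathrm{sign}(g_j)$ times a draw from $\Pi_{|g_j|}^\pm$. Their expected number of non-zero entries is at most $R\Omega/2=o(s)$. So they lie in $\mathcal B(s/2)$ with probability tending to one.

With probability tending to one, all columns of $X$ satisfy $\|X_j\|_2^2\le2n$. Given such an $X$, and for any $j$, the noise can be written as $X_j\zeta/\sqrt n$ plus an independent remainder, where $\zeta$ has density $\varphi$. We may thus apply (6.7) to one coordinate at a time. It follows that the mixture laws of the data under $(\mathrm e_1+\mu^+)/\sqrt n$ and under $(g+\mu^-)/\sqrt n$ are within $CR/s^2+o(1)=o(1)$ in total variation.

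Let $A:=\{\sqrt nT>1\}$, and let $\bar V$ be the supremum in the statement. By regularity, $A$ has probability $1/2+o(1)$ under the first mixture, and hence under the second. Under $\mu^-/\sqrt n$ it has probability at most $1-\Phi(\bar V^{-1/2})+o(1)$.

Now reveal $\mu^-$. The log-likelihood ratio of $(g+\mu^-)/\sqrt n$ to $\mu^-/\sqrt n$ is asymptotically $\mathcal N(-\|g\|^2/2,\|g\|^2)$ under the latter. By the Neyman-Pearson lemma, power $1/2+o(1)$ requires size at least $1-\Phi(\|g\|)-o(1)$. Hence $\bar V^{-1/2}\le\|g\|+o(1)$. $\square$

Corollary 3.2 follows by combining this with Example 3.2.

### 6.3 Proof for Section 4

**Proof of Theorem 4.1.** Take an instance $(m_0,\mathcal E_0,k_0)$ of the problem in Lemma 7.4 with gap $4M$. We may assume that $k_0\ge1$, that the sets are non-empty and that every element belongs to some set. We add all singletons to $\mathcal E_0$, which does not change the size of a smallest cover. Let $\ell$ be the size of the instance, chosen so that $m_0,|\mathcal E_0|,k_0\le\ell$.

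Put $N:=\ell^4$. Let $\mathcal E$ be the disjoint union of $N$ copies of $\mathcal E_0$, on $m=Nm_0$ elements. Consider the covering design with
$$K:=N,\qquad q:=N^2,\qquad s:=2Nk_0,\qquad n:=\ell^{11}.$$
Here $p$ is polynomial in $\ell$ and $s\log p=o(\sqrt n)$. So any sequence of instances with $\ell\to\infty$ meets the conditions of the theorem. The singletons form an exact cover, and Lemma 3.1 a) gives $\Theta_{1,1}\to\Gamma$.

*YES instances.* The family $\mathcal E$ has an exact cover by at most $Nk_0\le s-K$ sets, each of size at most $m_0=m/K$. By Lemma 3.1 b), $\mathcal V(s,1)\to\Gamma$. Theorem 2.1 with known $\sigma$ gives $V_T(0)\ge\Gamma-o(1)$.

*NO instances.* Covering one copy takes more than $4Mk_0$ sets. So $Ms=2MNk_0$ sets cover fewer than $N/2$ copies, and Lemma 3.1 c) applies to sparsity $Ms$ with $u=N/2$. Since $m^{3/2}/(uK)\le2\ell^{-1/2}$, we get $\mathcal V^*(Ms)=1$.

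For each instance, let $\pi$ be the probability that $\sqrt n|T|\le1$ when $\beta^0=0$ and $\sigma=1$. Put $\pi_*:=2\Phi(\Gamma^{-1/2})-1$. Along any sequence of instances, regularity gives
$$\pi=2\Phi\big(V_T(0)^{-1/2}\big)-1+o(1).\tag{6.8}$$
Hence $\limsup\pi\le\pi_*$ over all YES instances as $\ell\to\infty$.

Suppose that $\liminf\pi>\pi_*$ over all NO instances. Then two constants separate the values of $\pi$ on YES and NO instances, with finitely many exceptions. The entries of $\Sigma$ are square roots of explicit rationals, and their digits can be computed in polynomial time. The data under $\beta^0=0$ can be generated from the definition of the design, without knowing the answer to the instance. Each entry of the data is standard normal, so the polynomially many digits read by $T$ can be simulated with exponentially small error in total variation. Running $T$ on a constant number of simulated data sets then decides the problem of Lemma 7.4 with bounded error in polynomial time. This contradicts $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

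So there is a sequence of NO instances with $\ell\to\infty$ and $\limsup\pi\le\pi_*$. By (6.8), $\liminf V_T(0)\ge\Gamma$ along it. $\square$

## 7 Probability inequalities and a hardness result

The first lemma is Borell's (1982) reverse hypercontractive inequality, with exponents $1/2$ and $-1$ and correlation $1/2$.

**Lemma 7.1.** *Let $\xi,\xi'$ be independent standard Gaussian vectors. For measurable $\phi\ge0$ put $\phi^\circ(x):=\mathbb E\phi(x/2+\sqrt3\,\xi'/2)$. Then $\mathbb E[1/\phi^\circ(\xi)]\le\big(\mathbb E\sqrt{\phi(\xi)}\big)^{-2}$.*

The next one is the sub-Gaussian form of Banaszczyk's (1998) theorem, as proved by Bansal, Dadush, Garg and Lovett (2019).

**Lemma 7.2.** *There is a universal constant $c_0$ with the following property. For any vectors $a_1,\dots,a_N$ of norm at most one in a Euclidean space, there are random signs $\varepsilon_l$ such that $U:=\sum_l\varepsilon_la_l$ has mean zero and $\mathbb Ee^{\langle U,w\rangle}\le e^{c_0^2\|w\|^2/2}$ for all $w$.*

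**Lemma 7.3.** *Let $\hat\beta$ be a least squares estimator over $b+\mathcal B(k)$, based on $n_1$ observations, where $1+k\log p=o(n_1)$. Uniformly in $\beta^0\in b+\mathcal B(k)$,*
$$\|\hat\beta-\beta^0\|^2=\mathcal O_{\mathbb P}\big(\sigma^2(1+k\log p)/n_1\big).$$

**Proof.** The error $d:=\hat\beta-\beta^0$ lies in one of at most $p^{2k}$ subspaces of dimension at most $2k+1$. With probability tending to one, $\|Xd\|_2^2\ge n_1\|d\|^2/4$ on all of them (Davidson and Szarek, 2001, and a union bound). The largest squared length of the projection of $\epsilon$ on their images under $X$ is $\mathcal O_{\mathbb P}(\sigma^2(1+k\log p))$ (Laurent and Massart, 2000). Combine these with $\|Xd\|_2^2\le2\epsilon^TXd$. $\square$

The last result is due to Bellare, Goldwasser, Lund and Russell (1993). The form below is stated in Arora, Babai, Stern and Sweedyk (1997).

**Lemma 7.4.** *Fix any constant $\gamma>1$, the gap. Given a family $\mathcal E_0$ of subsets of $\{1,\dots,m_0\}$ and an integer $k_0$, it is NP-hard to distinguish between the following two cases.*

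*YES: there is an exact cover by at most $k_0$ sets.*

*NO: every cover uses more than $\gamma k_0$ sets.*
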